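# Cheap Reverse-Mode Automatic Differentiation within Simple Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alvarez-Picallo, Ghica, Sprunger and Zanasi proved the soundness of a reverse-mode differentiation algorithm for simply typed programs with first-order inputs and outputs. Its output need not be simply typed, and can be exponentially slower than its input. We obtain soundness, simple typing and efficiency together.

Let $f$ be a pure, simply typed, call-by-value program, with finite sums and products and a first-order interface, that runs in $T$ steps. We construct a program in the same language which computes the reverse derivative of $f$ in every reverse derivative category where the primitives have correct pullbacks. It runs in $O(T)$ steps and has size $O(|f|+\log^2T)$, not counting type annotations. A variant has size $O(|f|)$, performs the same arithmetic, and runs in $O(T\log^5T)$ steps. Each consists of a local transformation of $f$ and a library selected according to $T$. Neither uses recursion, recursive or existential types, or mutable state.

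**Keywords:** automatic differentiation, simply typed lambda calculus, string diagrams, purely functional data structures

## 1 Introduction

We ask three things of an algorithm for reverse-mode automatic differentiation (AD): ***soundness***, ***efficiency***, and ***closure*** of the programming language under the algorithm.

Soundness says that the transformed program computes the reverse derivative. Alvarez-Picallo, Ghica, Sprunger and Zanasi [1] established it for a version of the algorithm of Pearlmutter and Siskind [14]. Their theorem covers simply typed hierarchical string diagrams with first-order inputs and outputs, interpreted in a reverse derivative category. It gives no bound on cost, and the transformed diagram may have no simple type (Sec. 2.3).

Efficiency says that the derivative costs a constant multiple of the function, as it does for arithmetic circuits [2]. The higher-order algorithms known to us with this property need a target richer than the simply typed lambda calculus. They add a special reduction rule [5], mutable state [10, 16, 19], or types that can hide or enumerate the environments of closures [15, 18].

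Our main contribution is to show that these additions can be avoided. Theorem 4.8 strengthens the soundness theorem of [1]: the derivative is a ***simply typed program with constant overhead***. For a program $f$ of call-by-value cost $T$, with first-order interface of size $n$, which performs $G$ primitive operations, we obtain two derivatives.

| | size, without type annotations | primitive operations | total cost |
|---|---|---|---|
| $\nabla_1f$ | $O(\lvert f\rvert+\log^2T)$ | $O(G+n)$ | $O(T)$ |
| $\nabla_2f$ | $O(\lvert f\rvert)$ | $O(G+n)$ | $O(T\log^5T)$ |

The constants depend only on the primitives. Our language has finite sums, and a closure or branch is charged for the variables it captures. Corollary 4.9 removes the sums and returns to the calculus of [1], with cost measured in reductions.

The new ingredient is an implementation of ***binary trees at a simple type***. Trees with fewer than $2^w$ constructors, each tree being used at most once, can be built and inspected in constant amortised time by recursion-free code of size $O(w^2)$. The parameter $w$ behaves like a word size. To construct $\nabla_1f$ it is enough to know an upper bound on $T$, and overestimating it increases only the size of the code.

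## 2 Higher-order diagrams as programs

### 2.1 Foliations and programs

Types are given by
$$A,B::=\mathcal R\mid 1\mid A\times B\mid A_1+\dots+A_k\mid A\to B\qquad(k\ge1).$$
A type is *first-order* if it is built from $\mathcal R$, $1$ and $\times$. We fix primitives $op:Z\to Z'$ between first-order types, including $+$ and $0$ on $\mathcal R$. A *circuit* is a first-order diagram over the primitives, whose occurrences we call *gates*. As in [1], each primitive has a *pullback* circuit $op^\star:Z\times Z'\to Z$.

We assume a common bound on the sizes of the types and pullbacks of primitives. All implied constants depend only on this bound.

**Definition 2.1.** A *program* is a list of definitions, each a *block* or a *table*:
$$g(c,a)=(z_1=e_1;\ \dots;\ z_\ell=e_\ell;\ \mathsf{return}\ u)\qquad\text{or}\qquad g=[g_1,\dots,g_k].$$
The instructions are
$$e::=op\,x\mid\langle\rangle\mid\langle x,y\rangle\mid\pi_i\,x\mid\mathsf{in}_i\,x\mid g[x]\mid x\,y,$$
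where $x,y,u$ are parameters or previously bound variables.

Each name $g$ has a single type $C\times A\to B$. For $x:C$, the *closure* $g[x]$ has type $A\to B$. If $g_i:C\times A_i\to B$, the table $[g_1,\dots,g_k]$ has type $C\times(A_1+\dots+A_k)\to B$. The other typing rules are standard, and all programs are required to be well typed.

We write $f:X\to Y$ if the last definition, the *main* one, has type $1\times X\to Y$ with $X,Y$ first-order. A program is *recursion-free* if each definition mentions only earlier ones.

Recursion-free programs are simply typed terms after lambda lifting [8]. To obtain one from a hierarchical string diagram, choose a foliation with one node per leaf and name the wires. Each abstraction becomes a block, with its captured wires packed into $c$.

Let $n$ be the total size of $X$ and $Y$. The *size* $|f|$ is the number of definitions, instructions and table entries, plus $n$, plus the largest number of summands in a sum type. Other type annotations are not counted. The program obtained from a diagram has size linear in its number of nodes and wires.

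### 2.2 Evaluation and cost

We evaluate symbolically, so that real values are wires in a circuit under construction. Values are
$$v::=\text{wire}\mid\langle\rangle\mid\langle v,v\rangle\mid\mathsf{in}_i\,v\mid g[v].$$
A block executes its instructions in order. The instruction $op\,x$ emits a gate and returns its output wires. Applying $g[c]$ to $a$ makes the call $g(c,a)$. For a table, the call $g(c,\mathsf{in}_i\,a)$ continues as $g_i(c,a)$.

The *run* of $f$ is the call of its main definition on fresh input wires. If it terminates, it emits a circuit $X\to Y$. For a diagram of [1], the run consists of equations of cartesian closed categories, so the diagram equals this circuit.

Each instruction and each call is one *step*. A step takes constant time on a random access machine, with values represented by pointers and tables by jump tables. The *cost* of the run is its number of steps plus $n$.

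We use nested expressions, direct calls, $\lambda$ and case analysis as abbreviations. An abstraction or case analysis with $k$ free variables packs and unpacks them in $O(k+1)$ steps, whatever the number of branches. Names of definitions are not variables. In our libraries $k$ is always bounded.

### 2.3 Sensitivities of closures

In [1, 14], the sensitivity (cotangent) of a closure is the bundle of sensitivities of its captured wires. This causes two difficulties.

**Example 2.2.** For an input $x:\mathcal R$, consider
$$\mathsf{let}\ W=\lambda h.\lambda y.\,h(x\cdot y)\ \mathsf{in}\ W\,(W\,(\lambda y.y))\,x.$$
If the sensitivity of $h$ has type $\sigma$, that of $W\,h$ has type $\sigma\times\mathcal R$. Both calls use the same transformed $W$, and the result of one is the argument of the other. Typing the transformed diagram therefore requires $\sigma=\sigma\times\mathcal R$, which no simple type satisfies.

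**Example 2.3.** Let $g_0=\lambda y.\,x\cdot y$. Let $g_{i+1}=\lambda y.\,a(b\,y)$, where $a,b$ are copies of $g_i$ made outside the abstraction. The diagram that builds $g_k$, discards it and returns $x$ has cost $O(k)$. The sensitivity of $g_i$ has $2^i$ real components. An eagerly evaluated reverse pass that adds bundles componentwise thus performs $2^k-1$ additions.

## 3 An AD algorithm over trees

We first give the algorithm relative to an abstract type of trees. It combines the treatment of closures in [14] with the sparse sensitivities and amortisation argument of Smeding and Vákár [15]. We prove what we need of it directly, in an arbitrary reverse derivative category.

### 3.1 Transformation rules

Assume a type $S$ of finite trees, with operations
$$\mathsf{nil}:S,\quad\mathsf{leaf}:\mathcal R\to S,\quad\mathsf{node}:S\times S\to S,\quad\mathsf{view}:S\to1+\mathcal R+S\times S.$$
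The operation $\mathsf{view}$ exposes the outermost constructor. The *weight* of a tree is its number of $\mathsf{leaf}$ and $\mathsf{node}$ constructors.

Put $\mathsf{split}(\mathsf{node}(s,t))=\langle s,t\rangle$, and let $\mathsf{split}$ return $\langle\mathsf{nil},\mathsf{nil}\rangle$ otherwise. Define
$$\begin{aligned}
\mathsf{add}(\mathsf{nil},t)&=\mathsf{add}(t,\mathsf{nil})=t,\\
\mathsf{add}(\mathsf{leaf}\,r,\mathsf{leaf}\,r')&=\mathsf{leaf}(r+r'),\\
\mathsf{add}(\mathsf{node}(s,t),\mathsf{node}(s',t'))&=\mathsf{node}(\mathsf{add}(s,s'),\mathsf{add}(t,t')),
\end{aligned}$$
with result $\mathsf{nil}$ in the remaining cases. When $\mathsf{add}$ returns an argument it has already viewed, it rebuilds that argument with one constructor. Thus it never uses a tree twice.

For first-order $Z$, define $\mathsf{enc}:Z\to S$ and $\mathsf{dec}:S\to Z$ by induction on $Z$.

- At $\mathcal R$, let $\mathsf{enc}\,r=\mathsf{leaf}\,r$ and $\mathsf{dec}(\mathsf{leaf}\,r)=r$. Other trees decode to $0$.
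- At $1$, let $\mathsf{enc}\langle\rangle=\mathsf{nil}$ and $\mathsf{dec}\,t=\langle\rangle$.
- At a product, encode both components and apply $\mathsf{node}$. To decode, apply $\mathsf{split}$ and decode both components.

The transformation acts homomorphically on types, except that
$$(A\to B)'=A'\to B'\times(S\to S\times S).$$
The added function is the *backpropagator*. It returns sensitivities for the environment and the argument.

A table $g=[g_1,\dots,g_k]$ becomes $g'=[g_1',\dots,g_k']$. A block $g(c,a)$ returning $u$ becomes two blocks, $g^\star$ followed by $g'$.

The *forward pass* $g'$ executes the instructions of $g$, with names primed and with each application $z=x\,y$ replaced by $\langle z,b_z\rangle=x\,y$. It returns $\langle u,g^\star[m]\rangle$, where $m$ is a tuple of all the $b_z$ and all the arguments of primitives in the block.

The *reverse pass* $g^\star(m,t)$ unpacks $m$. It sets $\bar u=t$, and $\bar x=\mathsf{nil}$ for every other variable $x$ of $g$. It then treats the instructions from last to first by the rules below, and returns $\langle\bar c,\bar a\rangle$. The notation $\bar x\mathrel{{+}{=}}s$ binds a fresh version of $\bar x$ to $\mathsf{add}(\bar x,s)$.

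| instruction | reverse pass |
|---|---|
| $z=op\,x$ | $\bar x\mathrel{{+}{=}}\mathsf{enc}(op^\star\langle x,\mathsf{dec}\,\bar z\rangle)$ |
| $z=\langle\rangle$ | nothing |
| $z=\langle x,y\rangle$ | $\langle s,s'\rangle=\mathsf{split}\,\bar z;\ \ \bar x\mathrel{{+}{=}}s;\ \ \bar y\mathrel{{+}{=}}s'$ |
| $z=\pi_1x$ | $\bar x\mathrel{{+}{=}}\mathsf{node}(\bar z,\mathsf{nil})$ |
| $z=\pi_2x$ | $\bar x\mathrel{{+}{=}}\mathsf{node}(\mathsf{nil},\bar z)$ |
| $z=\mathsf{in}_i\,x$ or $z=h[x]$ | $\bar x\mathrel{{+}{=}}\bar z$ |
| $z=x\,y$ | $\langle s,s'\rangle=b_z\,\bar z;\ \ \bar x\mathrel{{+}{=}}s;\ \ \bar y\mathrel{{+}{=}}s'$ |

If $g$ is the main definition of $f$, the *adjoint* $\nabla f:X\times Y\to Y\times X$ sends $\langle x,q\rangle$ to the result of
$$\langle y,b\rangle=g'(\langle\rangle,x);\quad\langle s,s'\rangle=b\,(\mathsf{enc}\,q);\quad\mathsf{return}\ \langle y,\mathsf{dec}\,s'\rangle.$$

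Every sensitivity has type $S$, so this program is well typed for any implementation of the four tree operations. Its size is $O(|f|)$. The only recursion it introduces is in $\mathsf{add}$.

### 3.2 Reverse derivative categories

A reverse derivative category [6] is a cartesian left-additive category with an operation taking $f:A\to B$ to $\mathsf R[f]:A\times B\to A$, subject to seven axioms. Its hom-sets are commutative monoids, and precomposition preserves sums and zero. We use only the following consequences of the axioms:
$$\begin{aligned}
&\mathsf R[f]\circ\langle a,b+c\rangle=\mathsf R[f]\circ\langle a,b\rangle+\mathsf R[f]\circ\langle a,c\rangle,\qquad\mathsf R[f]\circ\langle a,0\rangle=0,&&\text{(RD.2)}\\
&\mathsf R[\mathrm{id}]\circ\langle a,b\rangle=b,&&\text{(RD.3)}\\
&\mathsf R[\langle f,g\rangle]\circ\langle a,\langle b,c\rangle\rangle=\mathsf R[f]\circ\langle a,b\rangle+\mathsf R[g]\circ\langle a,c\rangle,\qquad\mathsf R[!]=0,&&\text{(RD.4)}\\
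&\mathsf R[g\circ f]\circ\langle a,b\rangle=\mathsf R[f]\circ\langle a,\mathsf R[g]\circ\langle f\circ a,b\rangle\rangle.&&\text{(RD.5)}
\end{aligned}$$

**Definition 3.1.** A *model* interprets $\mathcal R$ and the primitives in a reverse derivative category, so that $+$ and $0$ are the additive structure and each $op^\star$ denotes $\mathsf R[op]$. We write $[\![f]\!]$ for the morphism denoted by the circuit that $f$ emits.

These are the semantic assumptions of [1].

### 3.3 Correctness

Fix a model and a program $f:X\to Y$ whose run terminates. Let $p:X\times Y\to X$ be the projection. We identify each value of $f$ with the value obtained by priming its names.

A first-order value $v$ in the run of $f$ denotes a morphism out of $X$, also written $v$. In the run of $\nabla f$ it denotes $v\circ p$. The wires stored in trees denote morphisms $X\times Y\to\mathcal R$.

For a value $v$ of $f$ and a tree $t$, we define a morphism $v\bullet t:X\times Y\to X$ by the partial rules
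$$\begin{aligned}
v\bullet\mathsf{nil}&=0,\\
v\bullet\mathsf{leaf}\,r&=\mathsf R[v]\circ\langle p,r\rangle\qquad\text{if $v$ is a wire},\\
\langle u,v\rangle\bullet\mathsf{node}(s,t)&=u\bullet s+v\bullet t,\\
(\mathsf{in}_i\,v)\bullet t&=g[v]\bullet t=v\bullet t.
\end{aligned}$$
We say that $t$ *fits* $v$ when $v\bullet t$ is defined.

**Lemma 3.2.**

1. If $s,t$ fit $v$, then so does $\mathsf{add}(s,t)$, and $v\bullet\mathsf{add}(s,t)=v\bullet s+v\bullet t$.
2. If $t$ fits $\langle u,v\rangle$ and $\mathsf{split}\,t=\langle s,s'\rangle$, then $s$ fits $u$, $s'$ fits $v$, and $\langle u,v\rangle\bullet t=u\bullet s+v\bullet s'$.
3. Let $v$ have first-order type $Z$. If $t$ fits $v$, then $v\bullet t=\mathsf R[v]\circ\langle p,\mathsf{dec}\,t\rangle$. For any $q:Z$, the tree $\mathsf{enc}\,q$ fits $v$, and $v\bullet\mathsf{enc}\,q=\mathsf R[v]\circ\langle p,q\rangle$.

*Proof.* Part 1 is immediate if either tree is $\mathsf{nil}$. Otherwise we use induction on $v$. At a wire both trees are leaves, and (RD.2) applies. At a pair both are nodes, and we add the two induction hypotheses. Injections and closures reduce to their contents.

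Part 2 holds because $t$ is either $\mathsf{nil}$ or a node.

The first claim of part 3 is an induction on $Z$. At $\mathcal R$ use the definition and (RD.2). At $1$ use $\mathsf R[!]=0$. At a product use part 2 and (RD.4). The same induction shows that $\mathsf{enc}\,q$ fits $v$ and that $\mathsf{dec}(\mathsf{enc}\,q)=q$, which gives the second claim. ∎

**Lemma 3.3.** Suppose a call $g(c,a)$ in the run of $f$ returns $u$. Then $g'(c,a)$ emits the same gates and returns a pair $\langle u,b\rangle$. For every $t$ fitting $u$, the application $b\,t$ returns trees $\langle s,s'\rangle$, fitting $c$ and $a$ respectively, with
$$c\bullet s+a\bullet s'=u\bullet t.$$

*Proof.* We use induction on the number of steps of the call. For a table, apply the hypothesis to the selected entry and use $(\mathsf{in}_i\,v)\bullet s'=v\bullet s'$.

For a block, the hypothesis for its applications shows that the forward pass emits the same gates and gives every variable its original value. Consider the reverse pass after instructions $\ell,\dots,j+1$ have been treated. We claim that $\bar x$ fits $x$ for each $x\in\{c,a,z_1,\dots,z_j\}$, and that
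$$\sum_{x\in\{c,a,z_1,\dots,z_j\}}x\bullet\bar x=u\bullet t.$$
This holds for $j=\ell$, and for $j=0$ it is the conclusion.

Treating the instruction that defines $z=z_j$ removes the summand $z\bullet\bar z$. By Lemma 3.2(1), it suffices to show that the increments fit and contribute $z\bullet\bar z$ in total. For units, projections, injections and closures this is the definition of $\bullet$. For pairs it is Lemma 3.2(2).

For $z=op\,x$, Lemma 3.2(3) and (RD.5) give
$$\begin{aligned}
z\bullet\bar z&=\mathsf R[op\circ x]\circ\langle p,\mathsf{dec}\,\bar z\rangle\\
&=\mathsf R[x]\circ\langle p,\mathsf R[op]\circ\langle x\circ p,\mathsf{dec}\,\bar z\rangle\rangle\\
&=x\bullet\mathsf{enc}(op^\star\langle x,\mathsf{dec}\,\bar z\rangle).
\end{aligned}$$

For $z=x\,y$, the value of $x$ is a closure $h[d]$. By the hypothesis for $h(d,y)$, the application $b_z\,\bar z$ returns fitting trees with $d\bullet s+y\bullet s'=z\bullet\bar z$. Since $x\bullet s=d\bullet s$, this is the required equation. ∎

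A run uses trees *affinely* if each tree obtained from a constructor or from $\mathsf{view}$ is supplied at most once as an argument to $\mathsf{node}$ or $\mathsf{view}$.

**Proposition 3.4.** Suppose the run of $f$ has cost $T$ and emits $G$ gates. Count each tree operation as one step. Then the run of $\nabla f$ has cost $O(T)$, uses trees affinely, and emits $O(G+n)$ gates. In every model,
$$[\![\nabla f]\!]=\langle[\![f]\!]\circ\pi_1,\ \mathsf R[[\![f]\!]]\rangle.$$

*Proof.* Apply Lemma 3.3 to the main call. Its environment $\langle\rangle$ contributes zero, its input $x$ denotes $\mathrm{id}_X$, and its output $y$ denotes $[\![f]\!]$. The second input $q$ of $\nabla f$ denotes $\pi_2$. By (RD.3) and Lemma 3.2(3),
$$\mathsf{dec}\,s'=x\bullet s'=y\bullet\mathsf{enc}\,q=\mathsf R[[\![f]\!]]\circ\langle\pi_1,\pi_2\rangle=\mathsf R[[\![f]\!]].$$

The rules use each version of each sensitivity variable at most once, and the auxiliary functions do the same with their arguments. Hence trees are used affinely.

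Every backpropagator is called exactly once. For a block of length $\ell$, both passes take $O(\ell+1)$ steps apart from their applications and their calls of $\mathsf{add}$. So the cost outside $\mathsf{add}$ is $O(T)$, as is the total weight created there.

Suppose one evaluation of $\mathsf{add}(s,t)$ involves $m$ invocations with two non-$\mathsf{nil}$ arguments. It involves at most $2m+1$ invocations in all. Since $s$ and $t$ fit the same value, a leaf never meets a node. The weight of the result is therefore the sum of the weights of $s$ and $t$, minus $m$. Weight is never duplicated, so these numbers $m$ sum to $O(T)$ over the run. This proves the cost bound.

The forward pass, the pullbacks and the zeros produced by $\mathsf{dec}$ account for $O(G+n)$ gates. Each gate emitted by $\mathsf{add}$ reduces the number of leaves by one. That number increases only in $\mathsf{enc}$, by $O(G+n)$ in total. ∎

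## 4 Trees at simple types

It remains to implement $S$ and to remove the recursion from $\mathsf{add}$. Put $\mathrm{tow}(0)=1$ and $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$. Let $\log^*N$ be the least $j$ with $\mathrm{tow}(j)\ge N$.

### 4.1 Bounded recursion

Let $\sigma=A\to B$. Let $F$ be a definition of type $\sigma\times A\to B$, and let $r_0:\sigma$ be a closure. We define *unfoldings of $F$ over $r_0$* inductively.

The closure $r_0$ is a $(0,c)$-unfolding. A closure $r$ is a $(d+1,c)$-unfolding if there is a $(d,c)$-unfolding $r'$ such that every application $r\,x$ reaches the call $F(r',x)$ within $c$ steps, emitting no gates on the way, and returns the result of that call.

A $(d,c)$-unfolding thus implements the recursion defined by $F$ up to depth $d$, with at most $c$ extra steps per call.

**Lemma 4.1.** For all $F$, $r_0$ and $j\ge0$, recursion-free code of size $O(j+1)$ can build from $r_0$ either of the following.

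1. A $(2^{j+1}-1,O(1))$-unfolding, in $O(1)$ steps.
2. A $(d,O(j+1))$-unfolding with $d\ge\mathrm{tow}(j)$, in $O(j+1)$ steps.

*Proof.* For part 1, put $F_0=F$ and
$$F_{j+1}(r,x)=F(F_j[F_j[r]],x).$$
Fix a sufficiently large absolute constant $c$. By induction on $j$, if $r$ is a $(d,c)$-unfolding then $F_j[r]$ is a $(d+2^{j+1}-1,c)$-unfolding. The inductive step uses the hypothesis twice and adds one call of $F$. Take $F_j[r_0]$.

We prove part 2 by induction on $j$, for all $\sigma$, $F$ and $r_0$ at once. For $j=0$ take $F[r_0]$. For the step, let $\rho$ range over the type $\sigma\to\sigma$ and define
$$\rho_0=\lambda r.\,F[r],\qquad L(\langle\rho,r\rangle,x)=(\rho\,r)\,x,\qquad H(\rho,r)=F\big[L[\langle\rho,L[\langle\rho,r\rangle]\rangle]\big].$$

There is an absolute constant $c_0$ with the following property. If $\rho$ is an $(e,c)$-unfolding of $H$ over $\rho_0$, and $r$ is a $(d,c+c_0)$-unfolding of $F$ over $r_0$, then $L[\langle\rho,r\rangle]$ is a $(d+2^{e+1}-1,c+c_0)$-unfolding of $F$ over $r_0$.

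Indeed, for $e=0$ an application to $x$ reaches $F(r,x)$ in a bounded number of steps. For $e>0$ it reaches
$$F\big(L[\langle\rho',L[\langle\rho',r\rangle]\rangle],x\big)$$
within $c+c_0$ steps, where $\rho'$ is an $(e-1,c)$-unfolding. By induction on $e$, used twice, the depth is $1+d+2(2^e-1)$, as claimed.

Now apply the hypothesis for $j$ to $H$ and $\rho_0$. It gives $\rho$ with $e\ge\mathrm{tow}(j)$, and then $L[\langle\rho,r_0\rangle]$ has depth at least $\mathrm{tow}(j+1)$. The code, the building time and the overhead have each grown by an additive constant. ∎

A *library* is an initial list of definitions that mention only one another and do not include the main definition.

**Lemma 4.2.** Suppose $P$ has a library of size at most $s$, whose types have at most $s$ distinct subexpressions. Suppose the run of $P$ has cost $M\le\mathrm{tow}(j)$. Then the recursion in the library can be removed without introducing recursion elsewhere. The resulting program has size $O(|P|+s+j)$ and cost $O((s+j)M)$, and emits the same circuit.

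*Proof.* Let the library define $g_i:C_i\times A_i\to B_i$ for $1\le i\le k$. Let $\Pi$ be the nested product of these function types, and put $\sigma=1\to\Pi$.

For $r:\sigma$, let $\mathsf{get}_i(r)$ be the $i$th component of $r\langle\rangle$. These functions have total size $O(k)$, since the code for the $i$th tail of a tuple can call the code for the previous tail. Put
$$\mathsf{via}_i(\langle r,c\rangle,a)=\mathsf{get}_i(r)\,\langle c,a\rangle.$$
Define $\hat g_i(r,\langle c,a\rangle)$ like $g_i(c,a)$, with two changes. Every closure $g_m[y]$ becomes $\mathsf{via}_m[\langle r,y\rangle]$. A table becomes a call, on $(\langle r,c\rangle,a)$, of the corresponding table of $\mathsf{via}$ functions. Finally put
$$F(r,\langle\rangle)=\langle\hat g_1[r],\dots,\hat g_k[r]\rangle.$$
These definitions are recursion-free.

Every type is inhabited. One definition for each distinct subexpression of $\sigma$ therefore suffices to provide a closure $r_0:\sigma$, built in a bounded number of steps. Outside the library we make the same two replacements, taking for $r$ a freshly built unfolding from Lemma 4.1(2).

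An activation of $\hat g_i$ receives an unfolding of depth one less than the unfolding through which it was reached. After $m$ library calls, every unfolding in use thus has depth at least $\mathrm{tow}(j)-m$. As there are at most $M$ such calls, $r_0$ is never applied.

The two runs therefore agree step by step, with closures $g_i[c]$ represented by $\mathsf{via}_i[\langle r,c\rangle]$. Each original step takes $O(k+j)$ new steps, and no extra gates are emitted. ∎

### 4.2 Trees in constant amortised time

We begin with stacks. The construction is a bounded version of Okasaki's implicit recursive slowdown [13].

**Lemma 4.3.** For every type $E$ and $w\ge1$, recursion-free code of size $O(w)$ implements stacks of at most $2^w$ elements of $E$, at a type $K_w(E)$. There is a nonnegative potential $\Phi$, zero on the empty stack, such that a push or pop changing it by $\Delta\Phi$ takes $O(2-\Delta\Phi)$ steps.

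*Proof.* Put
$$K_0(E)=1,\qquad K_{j+1}(E)=1+(E+E^2+E^3)\times K_j(E\times E).$$
A stack is either empty or a pair $(d,\tau)$. Here $d$ is a *digit* holding its first one, two or three elements, and $\tau$ holds the remaining elements in pairs. Each level has its own code, which calls only that of the next level.

Pushing $x$ on the empty stack gives $([x],\mathsf{empty})$. If the digit has fewer than three elements, $x$ is put at its front. Otherwise
$$\mathsf{push}\ x\ ([a,b,c],\tau)=([x,a],\ \mathsf{push}\ \langle b,c\rangle\ \tau).$$

Popping the empty stack reports emptiness. If the digit has at least two elements, its first is removed. To pop $([x],\tau)$, return $x$ and pop $\tau$. The new stack is empty if $\tau$ was empty, and is $([a,b],\tau')$ if popping $\tau$ gave $\langle a,b\rangle$ and $\tau'$.

At level zero, pop reports emptiness and push returns $\langle\rangle$. A push reaches this level only if all $w$ digits have three elements. The stack would then already have $3(2^w-1)\ge2^w$ elements, so this does not happen.

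Let $\Phi$ count the digits of length one or three. Every call that passes to the next level removes such a digit or changes its length to two. The last call increases $\Phi$ by at most one. So there are at most $2-\Delta\Phi$ calls, each doing a bounded amount of work. ∎

Define the *rank*, or Strahler number [7], of a tree as follows. The trees $\mathsf{nil}$ and $\mathsf{leaf}\,r$ have rank zero. A node whose children have ranks $i$ and $j$ has rank $\max(i,j)$ if $i\ne j$, and rank $i+1$ if $i=j$. By induction, a tree of rank $k$ has at least $2^k-1$ nodes. A deep tree can therefore be described by only logarithmically many nested stacks.

**Lemma 4.4.** For every $w\ge1$, recursion-free code of size $O(w^2)$ implements the four tree operations at a simple type, correctly for trees of weight less than $2^w$. It emits no gates. Any affine sequence of $m$ operations on such trees takes $O(m)$ steps, with a constant independent of $w$.

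*Proof.* All ranks are at most $w$. For $1\le k\le w$ put
$$\begin{aligned}
U_0&=1+\mathcal R,\\
U_k&=K_w\big((1+1)\times(U_0+\dots+U_{k-1})\big)\times(U_{k-1}\times U_{k-1}),\\
S&=U_0+\dots+U_w.
\end{aligned}$$

The type $U_k$ represents trees of rank exactly $k$. For $k\ge1$, a node of rank $k$ has either two children of rank $k-1$, or one child of rank $k$ and one of smaller rank. Follow the children of rank $k$ from the root until the first alternative occurs. The stack records the side and the representation of each smaller child passed, with the one nearest the root on top. The final pair holds the two children of rank $k-1$. The stack has fewer than $2^w$ entries.

The constructors $\mathsf{nil}$ and $\mathsf{leaf}$ use $U_0$. To compute $\mathsf{node}(\mathsf{in}_i\,a,\mathsf{in}_j\,b)$, dispatch on $i$ and then on $j$.

- If $i>j$, push $(\mathsf{right},\mathsf{in}_j\,b)$ on the stack of $a$, and return the result in summand $i$.
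- If $i<j$, push $(\mathsf{left},\mathsf{in}_i\,a)$ on the stack of $b$, and return the result in summand $j$.
- If $i=j<w$, return $\mathsf{in}_{i+1}\langle\mathsf{empty},\langle a,b\rangle\rangle$.
- If $i=j=w$, return $\mathsf{nil}$. The weight bound excludes this case.

On summand zero, $\mathsf{view}$ is immediate. On $\mathsf{in}_k\langle\tau,\langle a,b\rangle\rangle$ with $k\ge1$, it pops $\tau$. If $\tau$ is empty, the children are $\mathsf{in}_{k-1}a$ and $\mathsf{in}_{k-1}b$. Otherwise the pop gives $(\mathit{side},\mathsf{in}_j\,c)$ and $\tau'$. A dispatch on $j$ injects $c$ into $S$. The children are then $\mathsf{in}_j\,c$, on the recorded side, and $\mathsf{in}_k\langle\tau',\langle a,b\rangle\rangle$.

These operations preserve the representation just described. Their code consists of $O(w^2)$ table entries and blocks of bounded size, together with $w$ instances of Lemma 4.3.

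Each operation takes a bounded number of steps and at most one push or pop. It may create or drop an empty stack, and it moves all other stacks unchanged. Take as potential the sum of $\Phi$ over all stacks, including nested ones, in the trees produced and not yet consumed. Under affine use no stack is duplicated, so only the push or pop changes this sum. It starts at zero and stays nonnegative. Summing the bounds of Lemma 4.3 gives $O(m)$. ∎

### 4.3 Trees with short code

A simply typed program can run for so long that $\log^2T$ is much larger than $|f|$. Our second implementation is slower, but its size is only $O(\log^*T)$. It keeps trees in an explicitly passed store, with addresses represented at higher types as in [9, 12].

**Lemma 4.5.** For $N\ge16$ there is a library, with recursive definitions but simple types, implementing the four tree operations in store-passing form. It is correct for fewer than $N$ constructor calls and emits no gates. Its size and its number of distinct type subexpressions are $O(\log^*N)$. Each operation takes at most $(\log N)^{4+o(1)}$ steps.

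*Proof.* Choose $n_h=N$ and $n_{j-1}=\max(4,\lceil\log_2n_j\rceil)$, with $h$ least such that $n_0=4$. Then $h=\log^*N+O(1)$ and $n_{j+1}\le2^{n_j}$.

We construct types $\mathsf{Num}_j$ representing $0,\dots,n_j$, with zero, successor, predecessor, zero test and comparison. Let $c_j$ bound the cost of these operations. The type $\mathsf{Num}_0$ is a sum of five units.

*Lists.* Given $\mathsf{Num}_j$, represent lists of at most $n_j$ elements of $E$ at the type
$$\mathsf{List}_j(E)=\mathsf{Num}_j\to1+E.$$
We use only closures built from
$$\mathsf{empty}=\lambda i.\,\mathsf{none},\qquad\mathsf{cons}(x,l)=\lambda i.\ \mathsf{if}\ i=0\ \mathsf{then}\ \mathsf{some}\,x\ \mathsf{else}\ l(i-1).$$
A lookup costs $O(n_jc_j)$, and $l(0)$ gives the head or reports emptiness.

The tail of a nonempty list is $\mathsf{copy}(l,1)$. Here $\mathsf{copy}(l,i)$ is $\mathsf{empty}$ if $l(i)=\mathsf{none}$, and is $\mathsf{cons}(x,\mathsf{copy}(l,i+1))$ if $l(i)=\mathsf{some}\,x$. No index exceeds the length of $l$. Thus every list operation costs $O(n_j^2c_j)$.

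*Numerals.* Put $\mathsf{Num}_{j+1}=\mathsf{List}_j(1+1)$. Read the entries as digits $d_i\in\{1,2\}$, with value $\sum_id_i2^i$. Every natural number has exactly one such representation. A list of length $\ell$ has value at least $2^\ell-1$, so numbers up to $2^{n_j}$ need at most $n_j$ digits. Zero is the empty list, and
$$\mathsf{succ}\,[\,]=[1],\qquad\mathsf{succ}(1::l)=2::l,\qquad\mathsf{succ}(2::l)=1::\mathsf{succ}\,l.$$
Predecessor reverses these equations. Two nonempty numerals are compared by comparing their tails and breaking ties by their heads. Each operation uses $O(n_j)$ list operations, so $c_{j+1}=O(n_j^3c_j)$.

We have $n_{h-1}=O(\log N)$, while every earlier $n_j$ is $O(\log\log N)$. Hence
$$c_h\le2^{O(h)}\prod_{j<h}n_j^3\le(\log N)^{3+o(1)}.$$
The same bound holds for the operations of $\mathsf{List}_{h-1}$.

*The store.* Put $S=\mathsf{Num}_h$ and $\mathsf{Cell}=1+\mathcal R+S\times S$. A *segment* is a pair $\langle a,\beta\rangle$ of type $S\times(S\to\mathsf{Cell})$, giving the cells in an interval of addresses that starts at $a$.

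After $m$ allocations, the store consists of $m$ and a $\mathsf{List}_{h-1}$ of optional segments. Entry $i$ is present exactly when bit $i$ of the ordinary binary expansion of $m$ is one, and it then covers $2^i$ addresses. Earlier entries cover later addresses, and together the entries cover $0,\dots,m-1$. Since $m<N$, the list has length at most $n_{h-1}$.

A constructor allocates a cell $x$ by forming $\langle m,\lambda i.\,x\rangle$ and inserting it as in binary incrementation. It returns the address $m$ and increments the counter. A carry merges an older segment $\langle a,\beta\rangle$ with the adjacent newer segment $\langle a',\beta'\rangle$ of the same length, giving
$$\langle a,\ \lambda i.\ \mathsf{if}\ i<a'\ \mathsf{then}\ \beta\,i\ \mathsf{else}\ \beta'\,i\rangle.$$
To view an address, find the first segment whose start does not exceed it and apply that segment's function. A segment of length $2^i$ answers after $i$ comparisons.

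Each tree operation thus uses $O(\log N)$ list and numeral operations, which gives the time bound. Each of the $h$ levels, and the store, contributes a bounded amount of code and a bounded number of types. ∎

### 4.4 Soundness and complexity

We need two further facts about recursion-free programs. Both use the standard continuation-passing translation.

**Lemma 4.6.** A recursion-free program $P$ of cost $M$ translates into a term of size $O(|P|)$ in the simply typed lambda calculus with finite products and the given primitives, without sums. The term emits the same circuit in $O(M+|P|)$ call-by-value reductions. Here a reduction is a $\beta$-step, a primitive operation, or a projection from a tuple of values of any length.

*Proof.* Let $Q$ be the output type of $P$. Translate $\mathcal R$, $1$ and products homomorphically, and put
$$(A\to B)^\circ=A^\circ\to(B^\circ\to Q)\to Q,\qquad\Big(\sum_iA_i\Big)^\circ=\Big(\prod_i(A_i^\circ\to Q)\Big)\to Q.$$
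Bind the definitions in order by $\beta$-redexes.

A block becomes $\lambda c.\lambda a.\lambda\kappa$ followed by its translated body. In that body, $\mathsf{return}\ u$ becomes $\kappa\,u$. An application $z=x\,y$, followed by the translated remainder $D$, becomes $x\,y\,(\lambda z.D)$. Any other instruction becomes $(\lambda z.D)\,e^\circ$, where
$$g[x]^\circ=\lambda y.\,g\,x\,y,\qquad(\mathsf{in}_i\,x)^\circ=\lambda h.\,(\pi_ih)\,x,$$
and $e^\circ=e$ otherwise. A table becomes
$$\lambda c.\lambda a.\lambda\kappa.\ a\,\langle\lambda v.\,g_1\,c\,v\,\kappa,\ \dots,\ \lambda v.\,g_k\,c\,v\,\kappa\rangle.$$
Call the main definition with the identity continuation.

The translation preserves typing and has linear size. Substituting the definitions takes $O(|P|)$ reductions. After that, each step of $P$ is matched by a positive and bounded number of reductions emitting the same gates. ∎

**Lemma 4.7.** The run of a recursion-free program $f$ terminates, and its cost satisfies $\log^*T=O(|f|)$.

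*Proof.* We use the following bound [3]. Suppose a pure simply typed term has length $\ell$ and all its subterms have types of order at most $d$. Then the length of every $\beta$-reduction sequence from it is bounded by a tower of $d+O(1)$ twos topped by $\ell$.

The run does not depend on the typing. We may therefore take the most general typing with the given interface and sum arities, and instantiate its variables by $\mathcal R$. The unification constraints contain $O(|f|)$ occurrences of type constructors, so all types have depth $O(|f|)$.

Apply the translation of Lemma 4.6 with answer type $\mathcal R$ and a free variable as the final continuation. Represent a tuple $\langle v_1,\dots,v_k\rangle$ by $\lambda h.\,h\,v_1\cdots v_k$. A projection is then performed by passing the rest of the computation as $h$. Replace the input and the result of each primitive by fixed tuples of a free variable of type $\mathcal R$. This does not affect control flow, which never inspects a wire.

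We obtain a pure simply typed term of length polynomial in $|f|$, with types of order $O(|f|)$. Each step of the run gives at least one $\beta$-reduction, so the cited bound applies. ∎

**Theorem 4.8.** Let $f:X\to Y$ be a program, with $X,Y$ first-order of total size $n$, whose run terminates with cost $T$ and emits $G$ gates. There are well-typed programs
$$\nabla_1f,\ \nabla_2f:X\times Y\to Y\times X,$$
recursion-free whenever $f$ is, with the following properties.

1. Both emit the same circuit. It has $O(G+n)$ gates and denotes $\langle[\![f]\!]\circ\pi_1,\mathsf R[[\![f]\!]]\rangle$ in every model.
2. The program $\nabla_1f$ has cost $O(T)$ and size $O(|f|+\log^2T)$.
3. The program $\nabla_2f$ has cost $O(T\log^5T)$ and size $O(|f|+\log^*T)$. If $f$ is recursion-free, this size is $O(|f|)$.

*Proof.* Let $M=O(T)$ bound the cost of $\nabla f$ given by Proposition 3.4. Then $M$ bounds the number of tree operations and the recursion depth of $\mathsf{add}$. By affine use, it also bounds the weight of every tree.

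For $\nabla_1f$, take the least $w$ with $2^w>M$. Implement trees by Lemma 4.4, and replace the recursion of $\mathsf{add}$ by the unfolding of Lemma 4.1(1) with $j=w$. For $r_0$ take the function returning $\mathsf{nil}$, which is never called. The added code has size $O(w^2)$, and the total cost is $O(M)$.

For $\nabla_2f$, put $N=\max(16,M+1)$. Replace the recursion of $\mathsf{add}$ using Lemma 4.1(2) with $j=\log^*N$. Next, still treating $S$ as abstract, give every definition an extra store argument and an extra store result. A table needs one wrapper per entry to move the store through its environment. The main definition starts with the empty store and discards the final one. This changes size and cost by constant factors.

Now supply the library of Lemma 4.5. The resulting run costs at most $M(\log N)^{4+o(1)}$. Apply Lemma 4.2 to that library, with $s,j=O(\log^*N)$. This gives size $O(|f|+\log^*T)$ and cost $O(T\log^5T)$. For recursion-free $f$, Lemma 4.7 makes the size $O(|f|)$.

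None of these replacements changes the gates emitted. Part 1 therefore follows from Proposition 3.4. ∎

**Remark.** The transformation of Sec. 3.1 does not depend on $T$. For $\nabla_1f$, every $w$ with $2^w>M$ gives cost $O(T)$ and size $O(|f|+w^2)$. For $\nabla_2f$ and recursion-free $f$, Lemma 4.7 supplies a sufficient $N$ without running $f$. That choice retains the size $O(|f|)$ and part 1, but we do not claim the cost bound of part 3 for it.

**Corollary 4.9.** Let $f$ be a hierarchical string diagram of [1] with first-order inputs and outputs, over primitives satisfying the bound of Sec. 2.1, and let $T$ be its cost. Its value and reverse derivative are computed, in every model, by simply typed terms of the same cartesian closed calculus. One has size $O(|f|+\log^2T)$ and takes $O(T+|f|)$ reductions. Another has size $O(|f|)$ and takes $O(T\log^5T+|f|)$ reductions. Both perform $O(G+n)$ primitive operations.

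*Proof.* Apply Lemma 4.6 to the two programs of Theorem 4.8. ∎

Counting reductions is coarser than the cost of Sec. 2.2, since it does not charge for forming closures or tuples of values. Theorem 4.8 uses the finer measure on both sides.

Because the language is closed under our construction, the construction can also be repeated.

**Corollary 4.10.** Let $f$ be recursion-free, with first-order interface and cost $T$. For every $k\ge1$, the $k$-fold reverse derivative of $[\![f]\!]$ is computed, in every model, by a recursion-free program of cost $2^{O(k)}T$ and size $2^{O(k)}(|f|+\log^2T)$.

*Proof.* Apply $\nabla_1$ and discard the first output, $k$ times. Each round multiplies cost and size by a constant. Round $i$ also adds code of size $O((i+\log T)^2)$. ∎

## 5 Related work

### 5.1 Sensitivities of closures

The closest work is [1], whose soundness theorem we strengthen, and Efficient CHAD [15], whose amortisation argument we use. Taking the sensitivity of a closure to be that of its environment is due to Pearlmutter and Siskind [14], who work in an untyped language with reflection. Vytiniotis et al. [18] study its typing. They give a simply typed treatment of currying that recomputes work, and a second treatment that needs more expressive types.

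Smeding and Vákár [15] show that basic CHAD [17] can have exponential overhead at function types. They restore efficiency by typed closure conversion, which uses existential types or infinite sums, or by defunctionalisation. The usual defunctionalisation of Example 2.2 produces a recursive datatype. Our Sec. 3 should be read as an adaptation of their ideas. The advance is Sec. 4, which brings the result back into simple types.

Their cost model differs from ours in not charging a branch for its free variables. They use mutable state to remove logarithmic factors in that model, and we do not claim to remove those factors purely.

### 5.2 Other approaches to automatic differentiation

Brunel, Mazza and Pagani [5] transform simply typed terms into a calculus with linear negation. Their efficiency result relies on an additional *linear factoring* reduction. Our output needs only ordinary evaluation, although our comparison is restricted to the call-by-value cost of the source.

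Krawiec et al. [10] and Smeding and Vákár [16] obtain efficient dual-number algorithms using generated identifiers and mutable arrays. Wang et al. [19] use references and delimited continuations.

Lucatelli Nunes, Simm and Vákár [11] show how to avoid dependent types when differentiating variants. Their theorem concerns denotational correctness and retains the function types of basic CHAD.

### 5.3 Data structures and higher types

The components of Sec. 4 have well-known ancestors. The stacks come from [13], the rank from the theory of Strahler numbers [7], and the merging of segments from Bentley and Saxe [4]. Counting to towers of exponentials at higher types is standard in complexity results for typed languages [9, 12], and Lemma 4.1 is a delayed form of exponentiation of Church numerals. We are not aware of an earlier statement of Lemma 4.4, or of a previous use of such encodings to obtain cheap gradients.

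## 6 Conclusion and further work

We have shown that a simply typed higher-order program with a first-order interface has a sound, simply typed reverse derivative with constant overhead. The recursive type suggested by the sensitivities of closures can be replaced by a simple type of bounded trees, at the price of $O(\log^2T)$ additional code. If a polylogarithmic overhead in bookkeeping is accepted, the derivative has linear size and the same arithmetic.

We have not obtained size $O(|f|)$ and cost $O(T)$ simultaneously for all programs. Theorem 4.8 gives both when $\log T=O(\sqrt{|f|})$, and we leave the general case open. It would also be of interest to obtain similar bounds relative to strategies that reduce under abstractions.
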